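# The Price of Multi-Node Experiments in Linear non-Gaussian Cyclic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear non-Gaussian model with feedback, observational data determine the structural equations but not which variable each equation governs. We study how many adaptive experiments are needed to settle this when an experiment may intervene on up to $b$ of the $n$ variables. The benchmark is the verification number, the number of experiments needed by someone who already knows the answer. For causal DAGs, search is known to come within a polylogarithmic factor of verification. We show that with feedback the optimal factor is polynomial. For deterministic policies it is $\Theta(m\log n/\log 2m)$ for every $b$, where $m=\min\{b,n/b\}$. For randomized policies it is $\min\{b,\sqrt{n/b}\}$ up to one logarithm, and we determine it up to a constant whenever $b=n^\beta$ with $0\le\beta<1$ fixed. The two factors peak near $n^{1/2}$ and $n^{1/3}$, so randomization gives a polynomial advantage. All lower bounds hold on models that a single experiment verifies. A polynomial-time policy attains the randomized bound, up to logarithms, on almost all members of every equivalence class.

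## 1 Introduction

Feedback is common in biological and economic systems, and it limits what observation can reveal. In a linear model with non-Gaussian noise, independent component analysis (ICA) identifies an acyclic structure completely [21]. With cycles, it leaves an equivalence class [15].

Sharifian, Salehkaleybar and Kiyavash [20] identified this class with the perfect matchings of a bipartite graph. They gave a greedy policy for single-node experiments and found in simulations that its cost is close to the size of a minimum feedback vertex set (FVS) of the true graph. That size is the cost of *verifying* the true model. They also proposed multi-node interventions as a way to reduce the number of experiments.

Multi-node interventions can make verification much cheaper. We determine how much of this saving is available to an experimenter who does not know the model. Our contributions are as follows.

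- We characterize the designs that verify a model. Their minimum size interpolates between the FVS number and the logarithm of the dichromatic number (Section 4).
- We determine the optimal deterministic competitive ratio up to a constant, for every bound $b$ on the number of targets. For $b\ge\sqrt n$, it is attained by a fixed design that ignores all data (Section 5.1).
- We determine the optimal randomized ratio, up to a constant outside two narrow ranges of $b$. At $b=\sqrt n$, randomization lowers the ratio from $\Theta(n^{1/2})$ to $\Theta(n^{1/4}\sqrt{\log n})$ (Section 5.2).
- For the uniform prior used in [20], we give a polynomial-time policy whose ratio is optimal up to $O(\log^2 n)$ (Section 6).

## 2 Related Work

For general cyclic models, Mokhtarian et al. [18] bounded the worst-case number of experiments. In the linear non-Gaussian case, [20] proved that greedy selection eliminates, in expectation, at least a $1-1/e$ fraction of the optimal number of graphs within a budget. That guarantee does not compare the cost of identification with the cost of verification. More recent work treats observational data: it recovers the condensation graph [17, 19] or characterizes equivalence with latent variables [5].

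Comparing search with verification goes back to Squires et al. [22], who studied Markov equivalence classes of DAGs. In that setting, Choo, Shiragur and Bhattacharyya [3] used graph separators to obtain ratio $O(\log n)$ for single-node experiments and $O(\log n\log b)$ for experiments of size at most $b$. Theirs is the closest earlier result. Our lower bounds show that it has no analogue for multi-node experiments in cyclic models. Hu, Li and Vetta [11] showed that randomization lowers the worst-case number of unbounded experiments for DAGs from logarithmic to doubly logarithmic.

Our proofs use several known ideas: halving [10, 16], Occam's razor [1], separating systems [13], and random seeds for parallel graph search [23]. Cuts that every perfect matching crosses only a few times also underlie perfect matching width [9]. For $b=1$, the verification number is the forcing number of a matching [8].

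## 3 Preliminaries and Problem Formulation

Consider the model $\mathbf x=W\mathbf x+\mathbf e$ on $n\ge2$ variables, with $W_{ii}=0$. An *experiment* on $S\subseteq[n]$ replaces the equation of each $v\in S$ by $x_v=\tilde e_v$. We require $|S|\le b$, where $1\le b\le n$. As in the theory of [20], distributions are observed exactly.

**Assumption 3.1.** All noises are independent and have finite positive variance. At most one $e_i$ is Gaussian, and no $\tilde e_v$ is.

**Assumption 3.2.** Every square submatrix of $I-W$ whose support contains a perfect matching is invertible.

The second assumption holds for generic coefficients. It makes every experiment well defined in every equivalent model.

ICA recovers the rows of $I-W$ up to order and scale [4]. Call the resulting matrix $A$, and join variable $v$ to row $r$ when $A_{rv}\ne0$. The equivalence class is the set $\mathcal M$ of perfect matchings $\sigma$ from variables to rows [15, 20]. In model $\sigma$, row $\sigma(v)$ is the equation of $v$. Its causal graph $G_\sigma$ has an arc $u\to v$ when $u\ne v$ and $u$ is adjacent to $\sigma(v)$. We write $\sigma^*$ for the true matching.

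A *policy* knows $A$, chooses experiments adaptively, and stops when only one member of $\mathcal M$ fits the outcomes. Its *cost* on $\sigma^*$ is the expected number of experiments.

**Definition 3.3.** The *verification number* $\nu_b(\sigma)$ is the least number of experiments whose outcomes under $\sigma$ exclude every other member of $\mathcal M$. The *competitive ratio* of a policy is the maximum of its cost divided by $\nu_b(\sigma^*)$, over models with $|\mathcal M|\ge2$. The optimal deterministic and randomized ratios are $\rho_{\rm det}(n,b)$ and $\rho_{\rm rand}(n,b)$.

Throughout, $\log$ has base two, and
$$\lambda=n/b,\qquad m=\min\{b,\lambda\},\qquad \mu=\min\{b,\sqrt\lambda\}.$$
Proofs are in the supplementary material.

## 4 Interventional Distribution and Verification

An experiment reveals the set of rows that belong to its targets, as observed in [20]. It reveals nothing else.

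**Proposition 4.1.** Models $\sigma,\sigma'\in\mathcal M$ have the same distribution under the experiment $S$ if and only if $\sigma(S)=\sigma'(S)$.

We therefore call $\sigma^*(S)$ the *outcome*. The *atoms* of a list of experiments are the classes of variables that belong to exactly the same experiments.

**Proposition 4.2.** A list of experiments verifies $\sigma$ if and only if every atom induces an acyclic subgraph of $G_\sigma$.

Thus $\nu_1(\sigma)$ is the minimum FVS size $\tau(\sigma)$ of $G_\sigma$. At the other end, $\nu_n(\sigma)=\lceil\log\chi\rceil$, where the dichromatic number $\chi$ is the least number of acyclic sets that partition $G_\sigma$.

**Corollary 4.3.**

- (a) $\tau(\sigma)\le b\,\nu_b(\sigma)$.
- (b) Restricting to a set $U$ of variables and the rows $\sigma(U)$ does not increase $\nu_b(\sigma)$.
- (c) On $N\ge b$ variables, at most $(eN/b)^{2bk}$ matchings have $\nu_b\le k$.

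## 5 Adaptive Experiment Design

### 5.1 Deterministic Policies

**Theorem 5.1.** For all $1\le b\le n$,
$$\rho_{\rm det}(n,b)=\Theta\!\left(\frac{m\log n}{\log 2m}\right).$$

The obstruction is a long feedback loop that runs through a large pool of candidate variables. An experimenter who knows the loop can target it at once. One who does not must trace it step by step or sweep the pool.

For small $b$, the matching policy uses sets for which Hall's condition is nearly tight. Each single-variable query either halves the candidate models or brings such a set closer to tightness. One experiment then simulates many likely queries together.

### 5.2 Randomized Policies

**Theorem 5.2.** For all $1\le b\le n$, the ratio $\rho_{\rm rand}(n,b)$ is $\Omega(\mu)$ and $O(\mu\log n)$. Moreover, for every fixed $\varepsilon>0$,
$$
\rho_{\rm rand}(n,b)=
\begin{cases}
\Theta\big(b\log n/\log 2b\big), & b\le n^{1/3},\\[2pt]
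\Theta_\varepsilon\big(\sqrt{(n/b)\log n}\big), & n^{1/3+\varepsilon}\le b\le n/\ln n .
\end{cases}
$$

The randomized policy first uses random experiments to find a nearly correct matching. Its errors form disjoint cycles. Further random experiments place seeds along these cycles, and the policy traces the cycles from all seeds in parallel.

For $b=n^\beta$ with fixed $\beta$, the two theorems give the following ratios.

| Range | Deterministic | Randomized |
|---|---|---|
| $0<\beta\le1/3$ | $\Theta(b)$ | $\Theta(b)$ |
| $1/3<\beta\le1/2$ | $\Theta(b)$ | $\Theta(\sqrt{(n/b)\log n})$ |
| $1/2<\beta<1$ | $\Theta(n/b)$ | $\Theta(\sqrt{(n/b)\log n})$ |

### 5.3 Upper and Lower Bounds

Both theorems follow from the next two propositions.

**Proposition 5.3.** Let $\nu=\nu_b(\sigma^*)$. Without knowing $\nu$, one can identify $\sigma^*$:

- (a) deterministically, at cost $O(\nu b\log n/\log 2b)$;
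- (b) by a fixed design, at cost $O(\lambda\log n/\log2\lambda)$;
- (c) with randomization, at cost $O(\nu(\sqrt{\lambda\log n}+\log n))$, if $b\ge n^{1/3}$.

**Proposition 5.4.** Every policy of the stated type has the following cost on some model with $\nu_b=1$:

- (a) randomized: $\Omega(\mu)$, and $\Omega(b\log n/\log2b)$ if $b\le n^{1/3}$;
- (b) deterministic: $\Omega(m)$;
- (c) deterministic: $\Omega(\lambda\log n/\log2\lambda)$ if $b\ge n^{0.99}$;
- (d) randomized: $\Omega_\varepsilon(\sqrt{\lambda\log n})$ if $n^{1/3+\varepsilon}\le b\le n/\ln n$.

The upper bound in Theorem 5.1 is Proposition 5.3(a,b). Its lower bound is Proposition 5.4(a) for $b\le n^{1/3}$ and 5.4(c) for $b\ge n^{0.99}$. In between, $m\ge n^{0.01}$, so 5.4(b) suffices. Theorem 5.2 follows from Propositions 5.3(a,c) and 5.4(a,d).

## 6 Efficient Design by Approximate Counting

The adaptive policies above enumerate matchings. For a typical member of the class, approximate counting can replace enumeration.

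**Theorem 6.1.** There is a randomized polynomial-time policy that always identifies $\sigma^*$ and has the following guarantee. In every class $\mathcal M$, its cost is $O(\mu\log^2n)\cdot\nu_b(\sigma^*)$ for all but a $1/n$ fraction of the matchings $\sigma^*$.

The proof of Proposition 5.4(a) forces $\Omega(\mu)$ experiments with constant probability under the uniform prior. This guarantee is therefore optimal up to $O(\log^2n)$.

## 7 Extensions

**Intervention values.** The lower bounds hold even if the experimenter chooses the joint law of the imposed values. The intervened system still depends on $\sigma$ only through $\sigma(S)$.

**Recovering only the graph.** Distinct matchings give distinct matrices $W$, but they may give the same graph. To prevent this, add a private exogenous observed variable to each equation. This doubles $n$ and creates no new matchings, and the children of the new variables determine $\sigma$. The lower bounds therefore apply to graph recovery as well.

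## 8 Conclusion

With feedback, finding a model can take polynomially more multi-node experiments than verifying it, and randomization reduces the gap polynomially. The deterministic ratio is settled for every $b$. For the randomized ratio, a gap of at most $O(\log n)$ remains when $n^{1/3}<b\le n^{1/3+o(1)}$ or $b>n/\ln n$. We have not shown that the worst-case ratios are attainable in polynomial time for all $b$.

# Supplementary Material

When $|\mathcal M|\ge2$, at least one experiment is necessary and $n$ suffice. We may therefore assume that $n$ is large.

## A Proofs of Section 4

**Proposition 4.1.** Under $\sigma$, the intervened system consists of the rows outside $\sigma(S)$, with their noises, and the equations $x_v=\tilde e_v$ for $v\in S$. It depends on $\sigma$ only through $\sigma(S)$, and it is invertible by Assumption 3.2.

Conversely, ICA recovers the rows of this system up to order and scale. Deleting the unit rows of $S$ leaves the rows of $A$ outside $\sigma(S)$. No two rows of $A$ are proportional, so this determines $\sigma(S)$. ∎

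**Proposition 4.2.** Let $\sigma'\in\mathcal M$ and $\pi=\sigma^{-1}\sigma'$. If $\pi(u)=v\ne u$, then $u$ is adjacent to $\sigma(v)$, so $u\to v$ in $G_\sigma$. Hence
$$\text{every nontrivial cycle of }\sigma^{-1}\sigma'\text{ is a directed cycle of }G_\sigma. \tag{1}$$
Conversely, any directed cycle of $G_\sigma$, viewed as a permutation $\pi$, gives $\sigma\pi\in\mathcal M$. Finally, $\sigma\pi$ has the same outcomes as $\sigma$ exactly when every cycle of $\pi$ lies within an atom. ∎

**Corollary 4.3.** For (a), the union of a verifying list is an FVS. For (b), intersect the list with $U$. For (c), such a matching is determined by $k$ pairs $(S,\sigma(S))$, and an $N$-element set has at most $(eN/b)^b$ subsets of size at most $b$. ∎

## B Proof of Proposition 5.3

We use two elementary reductions.

*Resolving a set.* We can learn $\sigma^*$ on any set $Z$ with $\lceil|Z|/b\rceil\lceil\log(b+1)\rceil$ experiments. Split $Z$ into groups of size at most $b$, and give the members of each group distinct nonzero binary codes. Then run one experiment per group and bit.

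*Guessing $\nu$.* It suffices to give, for each $k$, a procedure that succeeds within $kf$ experiments with probability at least $3/4$ whenever $\nu\le k$. Try $k=1,2,4,\dots$, stopping each attempt when it exceeds its budget or cannot continue. Finish when only one matching fits the outcomes. The expected cost is $O(\nu f)$.

So assume $\nu\le k$, and write $\tau=\tau(\sigma^*)\le kb$.

### B.1 A Sequential Procedure

The procedure keeps a set $V$ of candidate matchings of the remaining variables. Initially $V=V_0\subseteq\mathcal M$, with $\sigma^*\in V_0$. It also keeps a partition into *blocks* $(C,R)$ of variables and rows, initially a single block.

Once $\sigma^*(S)$ is known, we may *remove* $S$. This deletes $S$ and $\sigma^*(S)$ from all sets, discards the candidates with a different image of $S$, and restricts the others to the remaining variables. Removal never increases $|V|$.

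A block created with $c\ge2$ variables is *active*. At its creation, choose $C'\subseteq C$ of size $\lfloor c/2\rfloor$ whose set $R'$ of neighbors in $R$ is smallest. Call $|R'|-|C'|$ the *surplus*. Whenever the surplus is zero, replace the block by $(C',R')$ and $(C\setminus C',R\setminus R')$.

By induction, every member of $\mathcal M$ consistent with the removals maps each $C$ onto $R$ and each $C'$ into $R'$.

While an active block exists, one *step* queries the row of a variable and removes that variable. The variable is chosen as follows.

1. If some variable has no row assigned to it by more than half of $V$, query it.
2. Otherwise, take an active block and query a variable in $C\setminus C'$ whose majority row lies in $R'$.

The variable in rule 2 exists. Any two strict majorities intersect, so the majority rows are distinct. They therefore give a bijection from $C$ to $R$, and $|R'|>|C'|$.

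**Lemma B.1.** Even if other removals are interleaved, the procedure makes at most $\log|V_0|+\tau\lceil\log n\rceil$ steps. At termination, the rows of all remaining variables are determined.

*Proof.* Steps under rule 1, and steps that contradict the majority, at least halve $V$. There are at most $\log|V_0|$ of them. Every other step lowers a surplus by one. No removal raises a surplus, because deleting a member of $C'$ also deletes a member of $R'$.

We next bound the initial surplus of a block. Take any perfect matching $\sigma$ of the block and an FVS $F$ of its causal graph. If $|C\setminus F|\ge\lfloor c/2\rfloor$, let $C''$ consist of the last $\lfloor c/2\rfloor$ vertices in a topological order of $C\setminus F$. Its neighbors in $R$ lie in $\sigma(C''\cup F)$, so its surplus is at most $|F|$. Otherwise, every choice has surplus at most $\lceil c/2\rceil<|F|$.

Taking $\sigma=\sigma^*|_C$, the initial surplus is at most the minimum FVS size of $G_{\sigma^*}[C]$. Blocks of one generation are disjoint, so their initial surpluses sum to at most $\tau$. Children have size at most $\lceil c/2\rceil$, so at most $\lceil\log n\rceil$ generations are active. At termination, every block has at most one variable. ∎

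### B.2 Proof of Part (a)

Take $V_0=\{\sigma:\nu_b(\sigma)\le k\}$. By Corollary 4.3 and Lemma B.1, both $\log|V_0|$ and the number of steps are $O(kb\log n)$. This suffices for $b<16$. Otherwise put $s=\lfloor b^{1/4}\rfloor\ge2$ and proceed in rounds.

In each round, expand the decision tree of the procedure from its current state. Call a node *heavy* if it is nonterminal, has depth less than $s$, and retains at least $|V|/s$ candidates. Each depth has at most $s$ heavy nodes. The set $S$ of variables queried at heavy nodes therefore has size at most $s^2\le\sqrt b$. Perform the experiment $S$.

- Suppose $S$ and $\sigma^*(S)$ have a unique perfect matching between them. Then all individual answers are known. Advance the procedure until it leaves the heavy nodes. It has then made $s$ steps, reduced $|V|$ by a factor of $s$, or terminated.
- Otherwise, $G_{\sigma^*}[S]$ contains a cycle, by (1). Remove $S$ and set it aside.

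The sets put aside are disjoint, so there are at most $\tau$ of them. The number of rounds is at most
$$\frac{O(kb\log n)}{s}+\frac{\log|V_0|}{\log s}+1+\tau=O\!\left(\frac{kb\log n}{\log2b}\right).$$
Finally, resolve the at most $kb\sqrt b$ variables put aside. This costs $O(k\sqrt b\log b)=O(kb)$. ∎

### B.3 Proof of Part (b)

This is a standard separating system [13, 14]. Let $q=\max\{2,\lceil\lambda\rceil\}$ and $\ell=\lceil\log n/\log q\rceil$. Number the variables from zero and write them in base $q$, with digits $d_0,\dots,d_{\ell-1}$. Give each variable the $\ell$ labels
$$d_0,\quad d_0+d_1,\quad\dots,\quad d_0+d_{\ell-1}\pmod q.$$
Each label takes each value at most $\lceil n/q\rceil\le b$ times. Run one experiment per label and value. All atoms are singletons, and $q\ell=O(\lambda\log n/\log2\lambda)$. ∎

### B.4 Proof of Part (c)

We maintain a set $U$ such that $\sigma^*$ is known outside $U$, and work in the instance restricted to $U$. Put $y=|U|/b$ and $L=\ln(en)$. If $y<4k$, resolve $U$ with $O(k\log n)$ experiments. Otherwise we halve $U$ with $O(k\sqrt{yL})$ experiments, as follows.

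A *random experiment* includes each member of $U$ independently with probability $p=1/(2y)$. By Chernoff's bound [2], its size exceeds $b$ with probability at most $e^{-b/6}$. In that case we abort.

Let $\pi$ be a permutation of $U$ and $D$ a set of points that it moves. The pairs $\{u,\pi(u)\}$ with $u\in D$ include at least $|D|/3$ disjoint pairs. An experiment splits each with probability $2p(1-p)\ge p$. Thus, for $T$ independent random experiments,
$$\Pr[\text{none of these pairs is ever split}]\le e^{-T|D|/(6y)}. \tag{2}$$
Set $T=\lceil96k\sqrt{yL}\rceil$ and $g=\lceil\sqrt{yL}\rceil$.

**Step 1: approximate.** Perform $T$ random experiments and choose a consistent matching $\sigma_0$ with $\nu_b(\sigma_0)\le k$. One exists by Corollary 4.3(b). Let
$$d=24ybk\ln(ey)/T.$$
By (2) and a union bound over at most $(ey)^{2bk}$ candidates, $\sigma_0$ and $\sigma^*$ differ on at most $d$ variables, except with probability $e^{-2b}$. Since $\ln(ey)\le\min\{y,L\}$,
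$$d\le|U|/4\qquad\text{and}\qquad d\le b\sqrt{yL}.$$

**Step 2: seed.** Let $\pi=\sigma_0^{-1}\sigma^*$, so that an experiment $S$ reveals $\pi(S)$. Choose an FVS $F$ of $G_{\sigma_0}$ with $|F|\le kb$. Perform $T$ fresh random experiments $S$, and put
$$Z_0=F\cup\bigcup_S\big(S\,\triangle\,\pi(S)\big).$$
A point $\pi(u)$ lies in $S\triangle\pi(S)$ exactly when $S$ splits $\{u,\pi(u)\}$. In particular, $Z_0\setminus F$ contains only moved points.

Every nontrivial cycle of $\pi$ meets $F$, by (1). By (2), every run of $g$ consecutive points on a cycle longer than $g$ meets $Z_0$, except with probability $ne^{-16L}$. Every moved point is then reached from $Z_0$ by at most $g$ applications of $\pi$.

**Step 3: trace.** Compute
$$Z_{i+1}=\pi(Z_i)\setminus(Z_0\cup\dots\cup Z_i)$$
until this set is empty. Each iteration takes $\lceil|Z_i|/b\rceil$ experiments. The union $Z$ consists of $F$ and the moved points, so $|Z|\le kb+d\le|U|/2$. The total cost is at most $g+1+|Z|/b=O(k\sqrt{yL})$.

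The outcomes now determine $\sigma^*$ on $U\setminus Z$. Indeed, for any consistent $\sigma'$, the permutation $\sigma_0^{-1}\sigma'$ preserves $Z$. Its nontrivial cycles meet $F\subseteq Z$, so they lie in $Z$. Hence $\sigma'=\sigma_0$ outside $Z$, and we replace $U$ by $Z$.

There are at most $\log n$ phases, with total failure probability $o(1)$. Their costs sum geometrically to $O(k\sqrt{\lambda\log n})$. Adding the final resolution proves the claim. ∎

## C Proof of Proposition 5.4

### C.1 From Networks to Causal Models

A *network* is a DAG with $j$ sources, $j$ sinks, and some inner vertices. A *linkage* is a set of $j$ vertex-disjoint paths from the sources to the sinks.

Make a variable for every source or inner vertex, and a row for every inner vertex or sink. Join variable $u$ to row $v$ if $u=v$ or $u\to v$.

Perfect matchings correspond to linkages. A vertex on a path takes its successor's row, and every other inner vertex takes its own. Conversely, the arcs used by a perfect matching give each inner vertex equal in- and out-degree, at most one. Since the network is acyclic, they form a linkage.

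A generic matrix with this support, together with uniform noises, satisfies our assumptions. We pad it with isolated variables to reach size $n$.

**Lemma C.1.** Let $S$ be a set of at most $b$ non-sink vertices of a linkage $\sigma$. Suppose that $S$ and $\sigma(S)$ have a unique perfect matching between them, and that every other non-sink vertex of the linkage has out-degree one in the network. Then the experiment $S$ verifies $\sigma$.

*Proof.* A consistent linkage agrees with $\sigma$ on $S$. Starting from any source, every successor is therefore forced. ∎

To *split* a network, replace each inner vertex by an arc whose first end receives the incoming arcs and whose second end emits the outgoing arcs. In a split network, we apply Lemma C.1 to the tails of the original arcs of the linkage.

The *report* of a path to an experiment lists its targeted vertices and their successors. The reports determine the outcome. We may thus view a deterministic policy as a rule that reads reports. We extend the rule arbitrarily to impossible reports, and by empty experiments after it stops. For randomized lower bounds, it suffices to analyze each deterministic rule against one fixed random linkage [7].

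### C.2 Proof of Part (a)

Use one source, one sink, and $h\le b$ stages. Each stage consists of $N$ disjoint complete binary out-trees of depth $d$. The source points to all roots of stage one. Each leaf points to all roots of the next stage, or to the sink in the last stage. Set
$$t=1+\left\lfloor\frac d{\log(2b+1)}\right\rfloor,\qquad N=6htb.$$

Every path is verified by targeting its $h$ leaves. The outcome contains none of their own rows, so they all lie on any consistent path, and they determine that path.

Choose a path uniformly. Its tree and leaf position in each stage are independent and uniform. Append to the policy one experiment that targets the last true leaf once the path is identified. We bound the time at which this leaf is first targeted.

Consider a modified run with a *current stage*, initially the first. Reports omit all targeted vertices in later stages. The stage advances after an experiment targets its true leaf.

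Experiments chosen during a stage are independent of the later trees. Each later-stage target therefore lies on the path with probability at most $1/N$. Hence something is omitted from the first $ht$ reports with probability at most $1/6$.

Condition on all earlier stages and on the current tree. An experiment that does not end the stage has at most $2b+1$ possible reports. Indeed, the report is determined by the deepest targeted path vertex in the tree and its child, if there is such a vertex. The number of leaf positions for which the stage ends within $t-1$ experiments is thus at most
$$b\sum_{r=0}^{t-2}(2b+1)^r\le 2^d/2.$$

Call a stage *long* unless it ends within $t-1$ experiments of its start. Each stage is long with probability at least $1/2$. So at least $h/4$ stages are long with probability at least $1/3$. Consequently, with probability at least $1/6$, the real policy needs at least $ht/4-1$ experiments. Its expected cost is $\Omega(ht)$.

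For $\Omega(\mu)$, take $d=0$ and $h=\min\{b,\lfloor\sqrt{(n-1)/(6b)}\rfloor\}$. There are $1+6h^2b\le n$ variables. If $h=0$, the claimed bound is constant. This choice also proves the second bound for $n^{0.1}\le b\le n^{1/3}$.

For $b<n^{0.1}$, take $h=b$ and $d=\lfloor\frac12\log n\rfloor$. There are at most $1+12b^3t\sqrt n\le n$ variables, and $ht=\Omega(b\log n/\log2b)$. ∎

### C.3 Proof of Part (b)

Order a source, $N=\lfloor(n-1)/2\rfloor$ inner vertices, and a sink. Include all forward arcs, and split the network. The tails and heads of any path induce a triangular bipartite graph. By Lemma C.1, a path with at most $b$ original arcs has $\nu_b=1$.

An adversary grows a path from the source. Before answering each experiment, it appends the first later inner vertex neither of whose copies has been targeted, including by this experiment. It then answers as if the path went directly to the sink. Each extension changes the matching only on variables that earlier experiments did not target, so earlier answers remain valid.

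Suppose $(T+1)(b+1)\le N$ and $T+2\le b$. After $T$ experiments, the adversary can either stop or append one more untargeted vertex. Both paths are consistent and have $\nu_b=1$. Hence the cost is $\Omega(m)$. ∎

### C.4 Proof of Part (c)

The adversary now keeps an unfinished path inside every large atom. Put
$$j=\lfloor n^{0.01}\rfloor,\quad w=\lceil n^{0.9}\rceil,\quad p=n^{-0.3},\quad T=\left\lfloor\frac{0.01\,\lambda\log n}{\log(e\lambda)}\right\rfloor\le n^{0.02}.$$
For $K\subseteq[n]$, let $K\langle r\rangle$ be its $r$-th group of $w$ consecutive elements from the bottom. Define $K\langle-r\rangle$ from the top.

Choose a graph on $[n+j]$, with the first $j$ vertices as sources and the last $j$ as sinks, such that:

1. Degrees are at most $2n^{0.7}$, and any two vertices have at most $2n^{0.4}$ common neighbors.
2. Any disjoint sets $X,Y$ of size at least $n^{0.4}$ are joined by at least $p|X||Y|/2$ edges.
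3. The sources and sinks form an independent set. Each source has at least $pw/2$ neighbors in $[n]\langle2\rangle$, and each sink has that many in $[n]\langle-2\rangle$.

A random graph of edge density $p$ has these properties with probability $1-o(1)$, by Chernoff and union bounds. For property 2, use $p|X||Y|\ge n^{0.1}\max\{|X|,|Y|\}$. Direct all edges upward.

**The invariant.** An *open path* consists of a segment from a source to a vertex $u$ and a segment from a vertex $z$ to a sink. After $t$ experiments, each atom $K$ hosts $\lfloor|K|/n^{0.99}\rfloor$ open paths, each satisfying:

- $u\in K$, and $u$ has at least $pw/2$ out-neighbors in $K\langle2t+2\rangle$;
- $z$ has at least $pw/2$ in-neighbors in $K\langle-(2t+2)\rangle$.

All other paths are complete, and the used vertices induce only the arcs laid so far. Property 3 gives the invariant at $t=0$. At most $j(4T+4)\le n^{0.04}$ vertices will be used. In a hosting atom, all groups mentioned exist and are disjoint, since $Tw=o(n^{0.99})$.

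Call a neighbor of $u$ *free* if it is unused and adjacent to no other used vertex, and define free neighbors of $z$ likewise. By property 1, both $u$ and $z$ have at least $2n^{0.4}$ free neighbors in their stated groups.

**The update.** Experiment $t+1$ splits $K$ into at most two atoms. Assign to each the required number of open paths. This is possible because $\lfloor\alpha\rfloor+\lfloor\beta\rfloor\le\lfloor\alpha+\beta\rfloor$. Process the paths one at a time.

Complete each unassigned path as $u\to a\to a'\to z$, using adjacent free neighbors $a,a'$. Property 2 gives at least two choices.

For a path assigned to $K'$, consider the vertices of $K'\langle2t+3\rangle$ with at least $pw/2$ neighbors in $K'\langle2t+4\rangle$. By property 2, all but $n^{0.4}$ qualify. By property 1, at least $n^{0.4}$ of these are unused and have no used neighbor. They all lie above $K\langle2t+2\rangle$, because $K'\subseteq K$. Property 2 gives an arc from a free neighbor $a$ of $u$ to one of them, say $u'$. Lay $u\to a\to u'$, and extend the other segment symmetrically. This restores the invariant.

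**The answers.** Let $\tilde\sigma$ follow the laid arcs, send $u$ to $z$ on each open path, and fix the unused vertices. After the update, answer $S$ with $\tilde\sigma(S)$. Each modification only permutes images among the variables of one old atom $K$. Earlier experiments are unions of old atoms, so their answers are unchanged.

**Conclusion.** We use the entropy bound for separating systems [6, 13]. After $T$ experiments, the atom of a uniform variable has entropy at most
$$T\log(e\lambda)/\lambda\le0.01\log n.$$
Some atom therefore has size at least $n^{0.99}$ and hosts an open path. Complete all other paths, and then complete this one in two ways. Both linkages fit every answer. Both are induced and have at most $n^{0.04}\le b$ vertices. Lemma C.1, applied to all their non-sink vertices, gives $\nu_b=1$. Thus $T$ experiments do not suffice. ∎

### C.5 Proof of Part (d)

Many random paths will share one pool of variables. We show that some path escapes the experiments, apart from the portion that can be traced from its ends. We may assume $\varepsilon<2/3$. Put $c=\varepsilon/10^5$ and
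$$P=\lceil\sqrt{\lambda\ln n}\rceil,\quad q=\lfloor\sqrt{n/(8P)}\rfloor,\quad j=\lceil n^{\varepsilon/10}\rceil,\quad T=\lfloor cP\rfloor,\quad \ell=2T+2.$$

**The network.** Inner vertices are triples $(p,a,a')\in[2P]\times[q]^2$. We call $p$ the *layer*. There is an arc with *label* $a'$ from $(p,a,a')$ to $(p',a',a'')$ whenever $p<p'$. For $i\in[j]$, source $i$ points to every $(p,i,a)$, and every $(p,a,i)$ points to sink $i$. These arcs have label $i$. Split the network. It has $4Pq^2+j\le n$ variables.

The *mirror* of $v=(p,a,a')$ is $\bar v=(2P+1-p,a',a)$.

**The random linkage.** Generate the $j$ paths independently. For path $i$, set $a_0=i$ and $p_0=0$. Choose $a_1,a_2,\dots$ independently and uniformly in $[q]$. Choose independent gaps with $\Pr[p_r-p_{r-1}=g]=2^{-g}$ for $g\ge1$. With $v_r=(p_r,a_{r-1},a_r)$, the path runs from source $i$ through
$$v_1,\dots,v_\ell,\bar v_\ell,\dots,\bar v_1$$
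to sink $i$. If $p_r>P$, treat $v_r$ and $\bar v_r$ as formal vertices that cannot be targeted.

Call the sample *valid* if every path has $p_\ell\le P$ and the paths carry distinct labels across every gap between consecutive layers. We have $\ell\le P/4$ and $P\ge\ln n$. By Hoeffding's inequality and a union bound, the sample is invalid with probability at most
$$je^{-P/8}+(P+1)j^2/q=o(1).$$
The last estimate uses $P=O(n^{1/3-\varepsilon/2}\sqrt{\log n})$.

A valid sample is a linkage. Its arcs with a given label span disjoint sets of gaps, so their tails and heads induce a triangular bipartite graph. Tails and heads with different labels are not adjacent. Since $j(2\ell+1)\le b$, Lemma C.1 gives $\nu_b=1$.

**Clean paths.** Let $X_t$ be the set of triples in layers $1,\dots,P$ such that one of the first $t$ experiments targets a copy of the triple or of its mirror. Put $X_{T+1}=X_T$. Let $f_t(p)$ be the fraction of layer $p$ in $X_t$, with $f_t(p)=0$ for $p>P$. Then
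$$\sum_pf_T(p)\le B:=Tb/q^2\le64c\ln n.$$

Call a path *clean* if $v_r\notin X_{\lfloor r/2\rfloor}$ for all $r\le\ell$. If a valid sample has a clean path, it is not identified after $T$ experiments. Indeed, the shortcut $v_{\ell-1}\to\bar v_{\ell-1}$ changes the matching only on untargeted variables. It remains to show that a clean path exists with constant probability.

Divide the randomness of each path into chunks. Chunk $0$ is $p_1$. For $1\le t\le T+1$, chunk $t$ is $(p_{2t},p_{2t+1},a_{2t-1},a_{2t})$.

To *mute* a path, omit from its report to experiment $t$ all targeted copies of $v_r$ and $\bar v_r$ with $r\ge2t$. Two facts follow by induction on $t$.

- In a muted run, $X_t$ depends on each muted path only through its chunks before $t$.
- If the muted paths are clean in either the real or the muted run, the two runs coincide.

**A change of measure.** We define a law $Q$ for chunk $t\ge1$, given the earlier chunks and $X_1,\dots,X_t$. Call layer $p$ *crowded* if $f_t(p)>1/64$. Draw $p_{2t}$ and $p_{2t+1}$ with geometric gaps counted among uncrowded layers only.

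Let $\varphi_t$ be the fraction of $a\in[q]$ with $(p_{2t+1},a_{2t},a)\in X_t$, and let $\varphi_0=0$. Draw the two labels uniformly, conditioned on
$$v_{2t-1}\notin X_{t-1},\qquad v_{2t}\notin X_t,\qquad\varphi_t\le1/8.$$
By a union bound and Markov's inequality, uniform labels violate these conditions with probability
$$\eta_t\le\varphi_{t-1}+f_t(p_{2t})+8f_t(p_{2t+1})<1/2.$$

Let $Y$ be the product, over chunks, of the likelihood ratios of $Q$ to the original law, set to zero once a factor vanishes. If $Y>0$, the path is clean. Each crowded layer that is skipped contributes a factor of two, and at most $64B$ layers are ever crowded. Each label draw contributes $1/(1-\eta_t)$. Hence, when $Y>0$,
$$\ln Y\le64B\ln2+2\sum_t\eta_t.$$

Under $Q$, the conditional mean of $\varphi_t$ is at most $2f_t(p_{2t+1})$. The layers of a path are distinct, so $\mathbb E_Q\sum_t\eta_t\le10B$. Markov's inequality gives
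$$Q\big[Y\le e^{85B}\big]\ge1/2,\qquad\text{and}\qquad e^{85B}\le j. \tag{3}$$

**The second moment.** Let $Y_i$ be this weight for path $i$ in the real run, and put $\tilde Y_i=Y_i\mathbf 1\{Y_i\le j\}$.

Muting path $i$ does not change $Y_i$. In that muted run, conditional on the other paths, $Y_i$ is the density of $Q$. Thus (3) gives $\mathbb E\tilde Y_i\ge1/2$. Also $\mathbb E\tilde Y_i^2\le j\,\mathbb EY_i=j$.

For $i\ne i'$, muting both paths does not change $Y_iY_{i'}$. In that run, their next chunks are independent given their earlier chunks and the other paths. Each likelihood factor has conditional mean one, so $\mathbb E[Y_iY_{i'}]=1$. By Cauchy–Schwarz,
$$\Pr\Big[\sum_i\tilde Y_i>0\Big]\ge\frac{(j/2)^2}{j^2+j^2}=\frac18.$$
With probability at least $1/8-o(1)$, the sample is therefore valid and needs more than $T=\Omega_\varepsilon(\sqrt{\lambda\log n})$ experiments. Conditioning on validity completes the proof. ∎

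## D Proof of Theorem 6.1

Jerrum, Sinclair and Vigoda [12] estimate the number of perfect matchings of a bipartite graph within relative error $0.01$, with failure probability $\delta$, in time polynomial in $n$ and $\log(1/\delta)$. We choose $\delta$ so that all calls succeed with probability at least $1-1/n$.

If a procedure below cannot continue, exceeds its budget, or leaves ambiguity, we use $n$ single-node experiments. This happens with probability $O(1/n)$ and adds $O(1)$ to the expected cost.

Put $\Lambda=\log|\mathcal M|$ and assume $\Lambda\ge1$. By Corollary 4.3(c), all but a $1/n$ fraction of the matchings satisfy $(en)^{2b\nu_b(\sigma^*)}>|\mathcal M|/n$. For these,
$$\Lambda=O\big(b\,\nu_b(\sigma^*)\log n\big). \tag{4}$$

**A matching with a small FVS.** Given a bipartite graph with $\omega\ge1$ perfect matchings, repeatedly choose a variable with at least two feasible rows. Fix it to the feasible row with the smallest estimated number of extensions. Each choice leaves at most a $0.52$ fraction of the matchings. After at most $2\log\omega$ choices, one matching $\sigma_0$ remains. By Proposition 4.2, the chosen variables form an FVS of $G_{\sigma_0}$.

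**The case $b\le n^{1/3}$.** Run the procedure of Section B.1 with $V_0=\mathcal M$. Then $V$ is always the set of all perfect matchings of the remaining graph, so we can estimate the frequency of each edge.

Apply rule 1 when some variable has all estimated frequencies at most $0.6$. This reduces $|V|$ by a constant factor. Otherwise we know a true majority row for every variable and can apply rule 2.

For a new block with $\omega(C)$ perfect matchings, construct $C'$ from the matching and FVS above, as in the proof of Lemma B.1. Its surplus is at most $2\log\omega(C)$. The blocks of one generation are disjoint and have rows $\sigma^*(C)$, so $\prod_C\omega(C)\le|\mathcal M|$. The total cost is therefore $O(\Lambda\log n)$. By (4), this is $O(b\log^2n)\,\nu_b(\sigma^*)$.

**The case $b>n^{1/3}$.** From an estimate of $|\mathcal M|$, choose an integer $k\ge\max\{1,\Lambda/b\}$ with $k=O(1+\Lambda/b)$. Run one phase of Section B.4 with
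$$U=[n],\qquad T=k\lceil\sqrt\lambda\rceil,\qquad g=\lceil18\sqrt\lambda\ln n\rceil.$$

By (2), after the first $T$ experiments every consistent matching differs from $\sigma^*$ on at most
$$6\lambda(\Lambda+2\ln n)/T=O(b\sqrt\lambda)$$
variables, except with probability $n^{-2}$.

Keep an edge $(v,r)$ only if $v\in S\Leftrightarrow r\in\sigma^*(S)$ for each of these experiments. The perfect matchings of the remaining graph are exactly the consistent ones. In this graph, compute $\sigma_0$ and an FVS of size at most $2\Lambda$ as above, and carry out Steps 2 and 3. The seeding fails with probability at most $ne^{-Tg/(6\lambda)}\le n^{-2}$.

This leaves a set $Z$ of size $O(b(k+\sqrt\lambda))$, which we resolve. The total cost is $O(k\sqrt\lambda\log n)$. By (4), this is $O(\sqrt\lambda\log^2n)\,\nu_b(\sigma^*)$. ∎
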